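# Parallel Multi-splitting Proximal Method with Uncoordinated Stepsizes: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the parallel multi-splitting proximal method on a star network when each of the $n$ workers uses its own constant stepsize and the aggregator still takes plain averages. We show that the method converges for all convex (not necessarily smooth) objective functions whenever the largest stepsize is less than $(2n-1)/(n-1)$ times the smallest. This constant is exact for every $n$. For monotone operators, in contrast, any disagreement among the stepsizes can cause divergence. For strongly convex objectives with Lipschitz gradients, the convergence is linear, with a rate of the same order as for a common stepsize.**

## I. Introduction

We consider the problem $\min_x\sum_{i=1}^n f_i(x)$, where each convex function $f_i$ is held by one worker of a star network. In the method of Wei [12], which goes back to Spingarn [11], each worker takes a proximal step and reports a point and a subgradient. The aggregator averages the points and centers the subgradients. The method converges for any positive stepsize, provided that all workers use the same one.

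In the form given in [12], the aggregator's two operations do not involve the stepsize, and the fixed points remain optimal if the workers use different stepsizes. We therefore ask whether the workers need to agree on the stepsize, and if so, how closely.

In this paper, we show that the exact tolerance for the ratio of the largest to the smallest stepsize is
$$\rho_n=\frac{2n-1}{n-1}.$$
Below this ratio the method converges on every convex problem that has a primal-dual solution. At this ratio it can fail in dimension one. Thus a factor of two is safe in every star network, and no larger factor is. We also show that this tolerance disappears when subdifferentials are replaced by monotone operators. Hence it cannot be obtained from monotonicity alone, on which the proofs in [11], [12] rest.

Our paper is related to methods that accommodate individual stepsizes by changing the aggregation. Consensus ADMM with node-specific penalties [13] allows arbitrary stepsizes, and weights the average by their reciprocals. Projective splitting [1] scales the update by a factor computed from the workers' reports. A version of it with a sufficiently small fixed factor is analyzed in [7]. These results do not cover the unmodified aggregator. Uncoordinated stepsizes have also been studied for distributed gradient methods [5], [8], where they are bounded in terms of Lipschitz constants. Our conditions involve only ratios of stepsizes.

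The most closely related work is by Nilsson, Åkerman and Giselsson [9]. They find the exact convergence region of two-operator Douglas–Rachford splitting with two stepsizes for convex problems. For monotone operators the two stepsizes must be equal, as shown by Ryu [10]. In the standard product space, the theorem of [9] assigns one stepsize to the whole separable sum, so it does not address disagreement among workers. Like [9], we put function values in the Lyapunov function and build counterexamples from zero and indicator functions. Our use of subgradient inequalities between consecutive iterates is an instance of Zames–Falb multipliers [14], [4], and our continuity argument follows the homotopy idea of [6]. The proofs below use only standard convex analysis.

We first present the algorithm, and then the counterexamples, the convergence proof and the rate.

## II. Algorithm

Let $n\ge2$, and let $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. We call $(x^*,v^*)$ an *optimal pair* if $v_i^*\in\partial f_i(x^*)$ for all $i$ and $\sum_i v_i^*=0$. In that case $x^*$ minimizes $\sum_i f_i$.

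*Assumption 1:* An optimal pair exists.

For real-valued functions, this says only that a minimizer exists. Worker $i$ uses a constant stepsize $c_i>0$.

---

**Algorithm 1** Multi-splitting Proximal Method with Uncoordinated Stepsizes

Initialization: Choose $x^0,v_1^0,\dots,v_n^0$ in $\mathbb R^m$ with $\sum_i v_i^0=0$.

Iteration: for $k=0,1,\dots$

- Worker $i$ receives $x^k$ and $v_i^k$, and reports
$$y_i^{k+1}=\operatorname{prox}_{c_if_i}(x^k+c_iv_i^k),\qquad w_i^{k+1}=v_i^k+\frac{x^k-y_i^{k+1}}{c_i}.$$
- The aggregator computes
$$x^{k+1}=\frac1n\sum_j y_j^{k+1},\qquad v_i^{k+1}=w_i^{k+1}-\frac1n\sum_j w_j^{k+1}.$$

---

For equal stepsizes this is the method of [12]. We call the vector $c=(c_1,\dots,c_n)$ *safe* if $(x^k,v^k)$ converges to an optimal pair for every $m$, every problem satisfying Assumption 1, and every initialization.

Let $c_{\min}$, $c_{\max}$ and $\bar c$ be the smallest, largest and average stepsize. We denote by $\mathcal C$ the set of positive vectors $c$ satisfying at least one of the conditions
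$$c_{\max}<\rho_n\,c_{\min},\tag{1}$$
$$\bar c\,c_{\max}<4c_{\min}^2.\tag{2}$$
We will show that every vector in $\mathcal C$ is safe. Condition (2) permits ratios close to four when only a small fraction of the workers use large stepsizes.

## III. Convergence analysis

We write $\mathbb E[a]=\frac1n\sum_i a_i$ for the average over workers, and usually omit the worker index. A product of two vectors in $\mathbb R^m$ is their inner product, so that $\mathbb E[cw^2]=\frac1n\sum_i c_i\|w_i\|^2$. Quadratic forms on $\mathbb R^n$ act on $\mathbb R^{nm}$ by summing over the $m$ coordinates. Identities and inequalities between such forms can therefore be checked with $m=1$.

### A. Fixed points and divergence

*Lemma 3.1:* We have $w_i^{k+1}\in\partial f_i(y_i^{k+1})$. For every $c$, the fixed points of Algorithm 1 are the optimal pairs.

*Proof:* The inclusion is the optimality condition of the proximal step. At a fixed point $w_i-v_i=\mathbb E[w]$, so $x-y_i=c_i\mathbb E[w]$. Averaging gives $\mathbb E[w]=0$, and hence $y_i=x$ and $w_i=v_i$. Conversely, at an optimal pair the workers report $y_i=x$ and $w_i=v_i$. ■

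*Theorem 3.2:* If $c_{\min}\le\bar c/2$, then $c$ is not safe, even for real-valued functions on $\mathbb R$. If $c_{\min}<\bar c/2$, the iterates can be unbounded for strongly convex quadratic functions on $\mathbb R$.

*Proof:* Let $c_1=c_{\min}$. First let $f_1$ be the indicator function of $\{0\}$, and let $f_i=0$ for $i\ge2$. The iteration is linear. It preserves the plane on which $v=((n-1)g,-g,\dots,-g)$, and acts there by
$$\begin{bmatrix}x\\ g\end{bmatrix}\mapsto
\begin{bmatrix}1-\frac1n&-(\bar c-\frac{c_1}{n})\\[2pt] \frac1{nc_1}&1-\frac1n\end{bmatrix}
\begin{bmatrix}x\\ g\end{bmatrix}.$$
The eigenvalues of this matrix are not real, and their squared modulus is $1+(\bar c/c_1-2)/n$.

If $c_1=\bar c/2$, the nonzero orbits in this plane are bounded and do not converge. A small enough orbit is also an orbit for $f_1(p)=|p|$, whose proximal map vanishes near zero.

If $c_1<\bar c/2$, the spectral radius of the iteration exceeds one. By continuity, this remains true for $f_1(p)=p^2/\epsilon$ and $f_i(p)=\epsilon p^2$, $i\ge2$, when $\epsilon>0$ is small. ■

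Algorithm 1 also applies to finding a zero of a sum of monotone operators, with resolvents in place of proximal maps. In that setting no disagreement is tolerated.

*Theorem 3.3:* If the stepsizes are not all equal, there are strongly monotone linear operators on $\mathbb R^2$ for which Algorithm 1 has unbounded iterates.

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$, and let $\sigma^2=\mathbb E[(c-\bar c)^2]>0$. For $\epsilon>0$, set
$$x=1,\qquad v_j=\mathrm i(c_j-\bar c),\qquad e_j=\mathrm i\epsilon\Big(v_j-\frac{1+\mathrm i\sigma^2}{\bar c}\Big),$$
and let $y_j=x-c_je_j$ and $w_j=v_j+e_j$. Then
$$y_j+c_jw_j=x+c_jv_j,\qquad \mathbb E[y]=(1+\mathrm i\epsilon)x,\qquad w-\mathbb E[w]=(1+\mathrm i\epsilon)v.$$
We also have
$$\operatorname{Re}(\overline{y_j}\,w_j)=\epsilon\,\frac{\sigma^2+(c_j-\bar c)^2}{\bar c}+O(\epsilon^2),$$
which is positive for small $\epsilon$. Multiplication by $w_j/y_j$ is then strongly monotone. With these operators, the iterates starting from $(x,v)$ are $(1+\mathrm i\epsilon)^k(x,v)$. ■

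### B. Lyapunov function

Fix an optimal pair and replace $f_i(p)$ by $f_i(x^*+p)-f_i(x^*)-v_i^*p$. This translates the iterates and moves the optimal pair to the origin. Both $f_i$ and its conjugate $f_i^*$ are now nonnegative.

For any $(y,w)$, put $x=\mathbb E[y]$, $g=\mathbb E[w]$ and $v=w-g$. Define the *residual* $e_i=(x+q-y_i)/c_i$, where $q\in\mathbb R^m$ is the unique vector for which $\mathbb E[e]=g$. The residual is linear in $(y,w)$, and
$$y=x+q-ce,\qquad q=\mathbb E[ce],\qquad g=\mathbb E[e].\tag{3}$$
We mark quantities at the next iteration by the subscript $+$, and write $Da=a_+-a$. The algorithm gives
$$y_+=x-ce_+,\qquad Dw=e_+-g,\qquad Dx=-q_+.\tag{4}$$

Choose real numbers $l\le c_{\min}$ and $b\ge c_{\max}$, and define the nonnegative weights $\alpha_i=c_i-l$ and $\beta_i=b-c_i$. Let
$$Q=x^2+\frac{\bar c}{2}\mathbb E[cw^2]-\frac12\big(x+\mathbb E[cw]\big)^2+(l+b-\bar c)xg-\mathbb E[\beta yw],$$
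$$R(e,e_+)=\frac{\bar c}{2}\mathbb E[ce_+^2]-q_+^2+(l+b-\bar c)q_+g_++\mathbb E\big[(\alpha ce_+-\beta ce+\beta q)(e_+-g)\big].$$
By Eq. (3), $R$ is a quadratic form in the two residuals alone.

*Lemma 3.4:* We have
$$DQ+\mathbb E\big[\bar c\,y_+w_++\alpha y_+Dw+\beta w_+Dy\big]=-R(e,e_+).$$

*Proof:* Let $\zeta=x+\mathbb E[cw]$. By Eq. (4), $D\zeta=-\bar cg$. Using $2a_+Da=D(a^2)+(Da)^2$, we obtain
$$\begin{aligned}
\bar c\,\mathbb E[y_+w_+]&=\bar cxg_+-\bar c\,\mathbb E[cw_+Dw]-\bar cg(\zeta_+-x_+)\\
&=\bar cx(g_++g)-\frac{\bar c}2\mathbb E[ce_+^2]-D\Big(\frac{\bar c}2\mathbb E[cw^2]-\frac{\zeta^2}2\Big).
\end{aligned}$$
Since $w_+Dy=D(yw)-yDw$, Eqs. (3) and (4) also give
$$\begin{aligned}
\mathbb E[\alpha y_+Dw+\beta w_+Dy]={}&D\mathbb E[\beta yw]+x\big(2q_+-2\bar cg-(l+b)Dg\big)\\
&-\mathbb E\big[(\alpha ce_+-\beta ce+\beta q)(e_+-g)\big].
\end{aligned}$$
In the sum of these relations, the terms with the factor $x$ equal $2xq_+-(l+b-\bar c)xDg$. Substituting $2xq_+=q_+^2-D(x^2)$ and $xDg=D(xg)+q_+g_+$ proves the claim. ■

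A *certificate* for $c$ is a triple $(l,b,P)$, with $l\le c_{\min}$, $b\ge c_{\max}$ and $P$ a quadratic form on $\mathbb R^n$, such that
$$R(e,e_+)+P(e)-P(e_+)\quad\text{is positive definite in }(e,e_+).\tag{5}$$

A *state* is a tuple $(y,w,F,G)$, where the numbers $F_i,G_i\ge0$ satisfy $F_i+G_i=y_iw_i$. Each iterate with $k\ge1$ defines a state by $F_i=f_i(y_i)$ and $G_i=f_i^*(w_i)$. Our Lyapunov function on states is
$$V=Q+P(e)+\mathbb E[\alpha G+\beta F].$$
Convexity gives $DF\le w_+Dy$ and $DG\le y_+Dw$. By Lemma 3.4, for each certificate there is therefore an $\epsilon>0$ such that
$$V_+\le V-\epsilon\,\mathbb E[e^2+e_+^2]-\bar c\,\mathbb E[y_+w_+],\tag{6}$$
and we have $\mathbb E[y_+w_+]\ge0$. It remains to find certificates and to show that $V$ is positive.

### C. Certificates

If all $c_i=1$, then $l=b=1$ gives $R=\frac12\mathbb E[e_+^2]$, and we can take $P(e)=\frac14\mathbb E[e^2]$. Multiplying $c,l,b$ by a positive number multiplies $R$ by its square. We may therefore rescale $c$, and in this subsection we assume that its entries are not all equal.

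We first reduce (5) to a scalar inequality. Suppose that $1\le c_i\le b$ for all $i$. Given $s\ge0$, set
$$l=2+2s+\frac{\bar c}2-b,\qquad \chi=1+b-l,\qquad r=\frac32\bar c-1,\qquad \phi_i=(c_i-1)(c_i+\chi).$$
Define the positive semidefinite form $W(a)=\mathbb E[c(c-1)a^2]$ and the numbers
$$H=\mathbb E\Big[\frac1c\Big],\quad T=W\Big(\frac{c-r}c\Big),\quad Z=W\Big(\frac{c+\chi}c\Big),\quad U=\min_{\lambda\in\mathbb R}\mathbb E\Big[\frac{(\phi-\lambda)^2}c\Big].$$

*Lemma 3.5:* Suppose that $l\le1$ and that $W$ is positive definite on vectors with zero average. Let $\Theta>0$ satisfy
$$s\,\mathbb E[c\Delta^2]\le(H-\Theta)W(\Delta)\quad\text{whenever }\mathbb E[\Delta]=0.\tag{7}$$
Put
$$\kappa=\bar c\Big(1+s-\frac{\bar c}2\Big)-\frac T{4\Theta},\qquad
\Pi_1=\frac{4(b-1-s)\Theta}{HZ},\qquad \Pi_2=\frac{4(b-1-s)\kappa}U.$$
If $\kappa>0$ and $\sqrt{\Pi_1}+\sqrt{\Pi_2}>1$, then $c$ has a certificate $(l,b,P)$.

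*Proof:* Note that $Z,U>0$ and $2(b-1-s)=b-l+\bar c/2>0$. Write $e_+=u+d$ and $e=u-d$, and let $\bar u,\bar d$ be the averages of $u,d$. We write $\simeq$ for equality up to a symmetric bilinear form in $(u,d)$. Such forms are exactly the differences $P(e_+)-P(e)$, so we need to show that $R$ is equivalent to a positive definite form.

Expanding the definition of $R$ gives
$$\begin{aligned}
R={}&\mathbb E[(\tfrac{\bar c}2+\alpha)ce_+^2]-q_+^2+(l+b-\bar c)q_+g_++\bar cqg-g\mathbb E[c^2e]\\
&-g\mathbb E[c^2e_+]+lgq_++bqg_+-qq_+-\mathbb E[\beta c\,ee_+].
\end{aligned}$$
Evaluating at $(u,u)$ and $(-d,d)$, and taking the antisymmetric part of the second line, we find
$$R\simeq2K(u)+2M(d)+\bar d\,\mathbb E[\phi u]-\bar u\,\mathbb E[\phi d],\tag{8}$$
where
$$K(u)=\mathbb E[c(c-1-s)u^2]-(\mathbb E[cu])^2+\bar u\,\mathbb E[(l+b-c)cu],\qquad M(d)=(b-1-s)\mathbb E[cd^2].$$

We first bound $K$. With $\Delta=u-\bar u$,
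$$K(u)=W(\Delta)-s\mathbb E[c\Delta^2]-(\mathbb E[(c-1)\Delta])^2+\bar u\,\mathbb E[(c-1)(c-r)\Delta]+\bar c\big(1+s-\tfrac{\bar c}2\big)\bar u^2.$$
The Cauchy–Schwarz inequality gives $(\mathbb E[(c-1)\Delta])^2\le(1-H)W(\Delta)$. Using (7) and completing the square, we get
$$K(u)\ge\Theta W(\tilde\Delta)+\kappa\bar u^2,\qquad \tilde\Delta=\Delta+\bar u\,\frac{c-r}{2\Theta c}.$$
In particular, $K$ is positive definite. The linear form $j_1(u)=\mathbb E[\phi\tilde\Delta]$ satisfies $j_1(u)^2\le Z\,W(\tilde\Delta)$.

Next let $\lambda$ attain the minimum defining $U$, and put $j_2(d)=\mathbb E[(\phi-\lambda)d]$. The vectors $1/c$ and $(\phi-\lambda)/c$ are orthogonal for the inner product with weight $c$. Hence
$$\mathbb E[cd^2]\ge\bar d^2/H+j_2(d)^2/U.$$
Combining these bounds by the arithmetic-geometric mean inequality yields
$$K(u)+M(d)\ge\sqrt{\Pi_1}\,|\bar d\,j_1(u)|+\sqrt{\Pi_2}\,|\bar u\,j_2(d)|.\tag{9}$$

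Both $j_1$ and $j_2$ differ from $\mathbb E[\phi\,\cdot\,]$ by a multiple of the average. The forms $\bar u\bar d$ and $\bar d\,\mathbb E[\phi u]+\bar u\,\mathbb E[\phi d]$ are symmetric. Thus for every $\vartheta$, Eq. (8) gives
$$R\simeq2K(u)+2M(d)+2\vartheta\,\bar d\,j_1(u)-2(1-\vartheta)\,\bar u\,j_2(d).$$
Let $\Pi=\sqrt{\Pi_1}+\sqrt{\Pi_2}$ and $\vartheta=\sqrt{\Pi_1}/\Pi$. By (9), the right hand side is at least $2(1-1/\Pi)(K(u)+M(d))$, which is positive definite. ■

We now verify the scalar inequality under each of our two conditions.

*Lemma 3.6:* If $c$ satisfies (2), it has a certificate.

*Proof:* Rescale so that $\bar c\,c_{\max}=4$. Then $c_{\min}>1$, and $\bar c=2-\delta$ with $0<\delta<1$. Take $b=4/\bar c$, $s=0$ and $\Theta=H$. Then $l\le1$, $W$ is positive definite, and (7) holds. We will use
$$\chi=2b-2+\tfrac\delta2,\qquad (b-1)\bar c=2+\delta,\qquad H\ge1/\bar c,\qquad \sqrt{1-\delta}\le1-\tfrac\delta2=\tfrac2b.$$

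We have $W(1)\le b(\bar c-1)=4(1-\delta)/\bar c$ and $W(1/c)=1-H\le(1-\delta)/\bar c$. The triangle inequality for $\sqrt W$ gives
$$\bar cZ\le(1-\delta)(2+\chi)^2\le(4+\delta/2)^2\le8(2+\delta).$$
Therefore $\Pi_1\ge1/2$.

To bound $T$, we use the identity
$$(c-r)^2=\frac{(b-r)^2}b\,c+(b-c)\Big(\frac{r^2}b-c\Big).$$
Multiplying by $(c-1)/c$, averaging, and maximizing $(c-1)(r^2/b-c)/c$ over $c\ge1$, we obtain
$$T\le\frac{(b-r)^2}b(1-\delta)+(b-\bar c)\max\Big\{\frac r{\sqrt b}-1,\,0\Big\}^2.$$
Since $b-r=\delta(b+3)/2$ and $2\le b\le4$, the first term is at most $\frac{25}8\delta^2(1-\delta)$. For the second, note that
$$r/\sqrt b-1\le\sqrt2\,(1-\tfrac34\delta)-1\le(\sqrt2-1)(1-\tfrac52\delta).$$
This term vanishes for $\delta\ge2/5$. Otherwise $b-\bar c=\delta(4-\delta)/(2-\delta)\le\frac94\delta$. In either case the term is at most $\frac\delta2(1-\frac52\delta)^2$. Hence $T\le\frac\delta2(1+\frac54\delta)$, and
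$$\kappa\ge\bar c\,(\delta/2-T/4)\ge\bar c\,\delta(12-5\delta)/32>0.$$

For each $\lambda$, the function $(\phi-\lambda)^2/c$ is convex in $c>0$. Indeed, it is the sum of $c(c+\chi-1)^2$, an affine function, and a nonnegative multiple of $1/c$. Thus $U$ is at most its value for the distribution on $\{1,b\}$ with mean $\bar c$:
$$U\le(b+\chi)^2(1-\delta)\,\frac{b-\bar c}{1+b-\bar c}\le\Big(4+\frac32\delta\Big)^2\frac{4\delta}{2+3\delta}.$$
It follows that
$$\Pi_2\ge\frac{(2+\delta)(2+3\delta)(12-5\delta)}{8(8+3\delta)^2}\ge\frac3{32},$$
where the last inequality is equivalent to $160\delta-43\delta^2-60\delta^3\ge0$. Since $\sqrt{1/2}+\sqrt{3/32}>1$, Lemma 3.5 applies. ■

The remaining vectors are those near the critical vector $(1,\rho_n,\dots,\rho_n)$. For these we take $s>0$.

*Lemma 3.7:* If $c$ satisfies (1), it has a certificate.

*Proof:* Rescale and relabel so that $c_1=c_{\min}=1$. Put $\nu=1/(n-1)$ and $b=\rho_n=2+\nu$. For $i\ge2$, write $c_i=b-(1+\nu)\xi_i$ with $\xi_i>0$. Let
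$$\xi=\sum_{i\ge2}\xi_i,\qquad \delta=\nu\xi.$$
Since $(1+\nu)/n=\nu$, we have $\bar c=2-\delta$. If $\xi\ge1$, then $\bar c\,c_{\max}\le4-\nu^2$, and Lemma 3.6 applies.

We therefore assume $0<\xi<1$. Then $c_i>1$ for $i\ge2$, so $W$ is positive definite on vectors with zero average. Take
$$s=\frac\nu2(1-\xi)^2,\qquad \gamma=\nu-2s.$$
These choices give
$$0\le\gamma\le\min\{\nu,2\delta\},\qquad l=1-\gamma-\frac\delta2,\qquad \chi=b+\gamma+\frac\delta2,\qquad b-1-s=\frac{b+\gamma}2.$$

*Step 1: choice of $\Theta$.* If $\mathbb E[\Delta]=0$, then $\Delta_1=-\sum_{i\ge2}\Delta_i$. Since $c_i-1=(1+\nu)(1-\xi_i)$, the Cauchy–Schwarz inequality gives
$$s\,\mathbb E[c\Delta^2]\le\frac{1-\xi}{2n}\Big(1+\sum_{i\ge2}\frac{1-\xi}{c_i(1-\xi_i)}\Big)W(\Delta).$$
Each summand is at most $1/c_i-(\xi-\xi_i)/b$. The coefficient of $W(\Delta)$ is thus at most
$$\frac{1-\xi}2\Big(H-\frac{(n-2)\xi}{nb}\Big).$$
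The inequality $b/c\le1+b-c$ on $[1,b]$ gives $bH\le1+2\nu$. Hence (7) holds with
$$\Theta=\frac H2\big(1+\xi+\theta\xi(1-\xi)\big),\qquad \theta=\frac{(n-1)(n-2)}{n(n+1)}.\tag{10}$$

*Step 2: bound on $\kappa$.* We have $(c_i-1)/c_i\le(1+\nu)/b$ and $\sum_{i\ge2}\xi_i^2\le\xi^2$. Since $c_1=1$, it follows that for every real $a$,
$$\mathbb E\Big[\frac{c-1}c(a+b-c)^2\Big]\le\frac{a^2+2(1+\nu)a\delta+(1+\nu)^2\delta\xi}b.\tag{11}$$
Taking $a=r-b=-\nu(1+\frac32\xi)$ yields
$$\frac T\nu\le\frac{\xi^2}2+\frac\nu b\Big((1+\xi)(1-2\delta)+\frac34\xi^2\Big).$$
The tangent bound $1/c_i\ge1/b+(b-c_i)/b^2$ for $i\ge2$ gives $bH\ge1+\nu+\delta/b$. Therefore
$$b\bar cH\ge b+\nu-\delta\Big(\nu+\frac{\nu+\delta}b\Big)\ge b+\nu(1-2\delta).$$
Let $N=(1-\frac12\xi^2+\xi^3)/(1+\xi)$. Using $\Theta\ge H(1+\xi)/2$ and the two preceding bounds, we have
$$\begin{aligned}
\frac{2\kappa H}\nu&\ge\bar cH(1-\xi+\xi^2)-\frac T{\nu(1+\xi)}\\
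&\ge N-\frac\delta b\Big((1-\xi)(1-2\delta)+\frac{3\xi}{4(1+\xi)}\Big)\\
&\ge N-\frac\delta2\Big(1-\xi+\frac{3\xi}{4(1+\xi)}\Big)\ \ge\ \Big(1-\frac23\delta\Big)N.
\end{aligned}\tag{12}$$
The last inequality is equivalent to $4-9\xi+4\xi^2+16\xi^3\ge0$, which follows from $2+2+16\xi^3\ge12\xi$. In particular, $\kappa>0$.

*Step 3: bounds on $Z$ and $U$.* Now let $a=\chi-b$, so that $0\le a\le\frac52\delta$. The identity $(c+\chi)^2=4c\chi+(\chi-c)^2$ and (11) give
$$Z\le Z_1:=4\chi(1-\delta)+\delta\big(\tfrac94a+\nu+\tfrac12\big).$$
Put $Z_0=4(b+\gamma)(1-\frac23\delta)$. Then $Z_1\le Z_0$, because
$$\frac{Z_0-Z_1}\delta=\frac16+\frac\nu3+\frac78\delta-\frac{11}{12}\gamma\ge\Big(\frac16+\frac13+\frac7{16}-\frac{11}{12}\Big)\gamma\ge0.$$

The pairwise formula for a weighted variance reads
$$UH=\frac1{n^2}\sum_{i<j}(c_i-c_j)^2\,\frac{(c_i+c_j+\chi-1)^2}{c_ic_j}.$$
The pairs with $i=1$ contribute at most $\nu Z$. For $2\le i<j$, the number $\tau=c_i+c_j-b$ lies in $[1,b]$, and $c_ic_j\ge b\tau$. The last fraction is therefore at most
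$$\frac{(\tau+b+\chi-1)^2}{b\tau}\le\frac{(b+\chi)^2}b=4\chi+\frac{a^2}b.$$
Since $\sum_{2\le i<j}(\xi_i-\xi_j)^2\le(n-2)\xi^2$, these pairs contribute at most
$$\nu(1-\nu)\xi^2(4\chi+a^2/b)\le\nu\xi^2Z_1.$$
We conclude that
$$Z\le Z_0,\qquad UH\le\nu(1+\xi^2)Z_0.\tag{13}$$

*Step 4: the scalar inequality.* Eqs. (10), (12) and (13) imply
$$4\Pi_1\ge\frac{1+\xi+\theta\xi(1-\xi)}{1-\frac23\delta}\ge1+\xi+\xi h,\qquad 4\Pi_2\ge\frac N{1+\xi^2},$$
where $h=\theta(1-\xi)+\frac23\nu(1+\xi)$.

We claim that $h\ge\frac12(1-\xi^2)$. For $n\ge5$ we have $\theta\ge(1-2/n)^2$ and $\frac23\nu\ge(2/n)^2$, so the difference is at least $\frac12(1-\xi-4/n)^2$. For $n=2,3,4$, the difference equals
$$\tfrac16+\tfrac23\xi+\tfrac12\xi^2,\qquad \tfrac16\xi+\tfrac12\xi^2,\qquad \tfrac1{45}-\tfrac7{90}\xi+\tfrac12\xi^2,$$
respectively, and each is positive.

Let $\omega=\frac34\xi-\frac7{20}\xi^2$. Expanding the squares gives
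$$4\Pi_1-(1+\omega)^2\ge\frac{\xi^2(55+10\xi-49\xi^2)}{400}>0,$$
$$4\Pi_2-(1-\omega)^2\ge\frac{\xi\big[(1-\xi)(200-305\xi+256\xi^3-88\xi^4+73\xi^5)+24\xi^6\big]}{400(1+\xi)(1+\xi^2)}>0.$$
For the last inequality, note that $256\xi^3-88\xi^4\ge168\xi^3$, and that $100+100+168\xi^3\ge356\xi$ by the arithmetic-geometric mean inequality. Thus
$$\sqrt{\Pi_1}+\sqrt{\Pi_2}>\frac{1+\omega}2+\frac{1-\omega}2=1,$$
and Lemma 3.5 applies. ■

### D. Convergence

The function $V$ contains indefinite terms. We establish its positivity by moving the stepsizes continuously to a common value.

*Lemma 3.8:* For every $c\in\mathcal C$ and every certificate for $c$, there is an $\eta>0$ such that $V\ge\eta\,\mathbb E[y^2+w^2]$ on all states.

*Proof:* The states with $\mathbb E[y^2+w^2]=1$ form a compact set that does not depend on $(c,l,b,P)$. Let $\eta$ be the minimum of $V$ on this set. It is continuous in $(c,l,b,P)$. Scaling a state to $(ty,tw,t^2F,t^2G)$ shows that $V\ge\eta\,\mathbb E[y^2+w^2]$ on all states.

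We first show that $\eta\ne0$ for every certificate. Otherwise $V$ is nonnegative and vanishes at some nonzero state $(y,w,F,G)$. This state is realized by the functions $f_i(p)=\max\{0,w_ip-G_i\}$, for which the origin is an optimal pair. One step of the algorithm produces another state, so (6) forces $e=0$. Then $y_i=x$ and $\mathbb E[w]=0$, and
$$0=V\ge Q=\tfrac12x^2+\tfrac12\big(\bar c\,\mathbb E[cw^2]-(\mathbb E[cw])^2\big).$$
By the Cauchy–Schwarz inequality and its equality case, $x=0$ and all $w_i$ are equal, hence zero. This is a contradiction.

For fixed $c$, the certificates form a convex set, since the form in (5) is affine in $(l,b,P)$. This set is nonempty by Section III-C. The sign of $\eta$ therefore depends only on $c$. If $c'$ is close to $c$ and $t=\max_i|c_i'-c_i|$, then $(l-t,b+t,P)$ is a certificate for $c'$. Hence the sign is locally constant on $\mathcal C$.

The segment from $c\in\mathcal C$ to $(\bar c,\dots,\bar c)$ stays in $\mathcal C$, so $\mathcal C$ is connected. At $c=(1,\dots,1)$, the certificate of Section III-C gives
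$$V=\tfrac12x^2+\tfrac12\mathbb E[v^2]+\tfrac14\mathbb E[e^2]\ge0.$$
Thus $\eta>0$ throughout $\mathcal C$. ■

We can now prove our main result.

*Theorem 3.9:* Every $c\in\mathcal C$ is safe. Moreover, for $\rho\ge1$, all stepsize vectors with $c_{\max}\le\rho\,c_{\min}$ are safe if and only if
$$\rho<\frac{2n-1}{n-1}.$$

*Proof:* Let $c\in\mathcal C$ and fix a certificate. By (6) and Lemma 3.8, the sequence $(y^k,w^k)$ is bounded and $\sum_k\mathbb E[(e^k)^2]<\infty$. Eq. (3) then gives $y_i^k-x^k\to0$ and $w_i^k-v_i^k\to0$. The graph of each $\partial f_i$ is closed, so a subsequence of $(x^k,v^k)$ converges to an optimal pair.

We now form $V$ with this pair as the origin. Since $0\le F_i,G_i\le y_iw_i$, the values $V^k$ tend to zero along the subsequence. They are nonincreasing by (6), so $V^k\to0$. Lemma 3.8 shows that the whole sequence converges to this pair.

This proves the first claim, and with it the sufficiency of $\rho<\rho_n$. If $\rho\ge\rho_n$, the vector $(1,\rho,\dots,\rho)$ has $\bar c\ge2$. It is not safe by Theorem 3.2. ■

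For two workers, the theorem describes all safe vectors: they are those with $1/3<c_1/c_2<3$.

### E. Rate of Convergence

The last term of (6) has not yet been used. It yields a linear rate under the following assumption.

*Assumption 2:* Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

*Theorem 3.10:* There is an absolute constant $C$ with the following property. If Assumption 2 holds and $c\in\mathcal C$, then the iterates of Algorithm 1 satisfy
$$\|x^k-x^*\|^2+\frac{\bar c^2}n\sum_{i=1}^n\|v_i^k-v_i^*\|^2\le C_0\left(1+\frac1{C\big(\bar cL+\frac1{\bar c\mu}\big)}\right)^{-k},$$
where $C_0$ depends on the problem, the stepsizes and the initialization.

*Proof:* Move the optimal pair to the origin. Replacing $(f_i,c_i,v_i,w_i)$ by $(\bar cf_i,c_i/\bar c,\bar cv_i,\bar cw_i)$, we may assume $\bar c=1$. In this scaling $1/2<c_i<4$, and the certificates of Section III-C have $|l|,b\le4$.

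Evaluating (5) at $(0,e)$ gives $P(e)\le R(0,e)$. Also,
$$q=\frac{g+\mathbb E[(y-x)/c]}{\mathbb E[1/c]},$$
so $\mathbb E[e^2]$ is at most an absolute multiple of $\mathbb E[y^2+w^2]$. Bounding each term of $V$ by the Cauchy–Schwarz inequality now gives $V\le C\,\mathbb E[y^2+w^2]$, with $C$ absolute.

Assumption 2 implies $y_iw_i\ge\mu y_i^2$ and $y_iw_i\ge w_i^2/L$. Hence $V_+\le C(L+1/\mu)\,\mathbb E[y_+w_+]$, and (6) yields
$$\Big(1+\frac1{C(L+1/\mu)}\Big)V_+\le V.$$
The result follows from Lemma 3.8 and the inequality $x^2+\mathbb E[v^2]\le\mathbb E[y^2+w^2]$. ■

When $\bar c$ is of order $1/\sqrt{\mu L}$, the convergence factor is $1-\Omega(\sqrt{\mu/L})$. This is the order known for a common stepsize [3]. The bound on the factor is uniform in $n$ and over $\mathcal C$, although $C_0$ need not be.

## IV. Conclusions

We have shown that the workers in the parallel multi-splitting proximal method need only approximate agreement on the stepsize. The exact tolerance is a ratio of $(2n-1)/(n-1)$ for convex objectives, while general monotone operators allow no disagreement. For $n\ge3$, we have not classified every individual vector $c$: those outside $\mathcal C$ with $c_{\min}>\bar c/2$ remain undecided. Another direction is to find the tolerance of proximal methods on general networks, such as the method of [2].
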